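# An Elementary Proof of Generalized Sensitivity Analysis of Nonlinear Programs by a Sequence of Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stechlinski, Jäschke and Barton showed that a sequence of quadratic programs computes the lexicographic directional derivatives of the primal and dual solutions of a parametric NLP. The assumptions are $C^2$ data, linearly independent active constraint gradients and the strong second-order sufficient condition. This article gives a short proof under the same assumptions, using no result from sensitivity analysis or nonsmooth calculus. Each quadratic program has at most one KKT point, and every cluster point of the difference quotients of one solution mapping is a KKT point of the next program. These two facts show at once that the derivatives exist, that the programs are solvable, and that the derivatives are the solutions.

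*Keywords:* Sensitivity analysis, Lexicographic differentiation, Parametric optimization, Complementarity.
*2020 MSC:* 49J52, 90C31, 90C33

## 1. Introduction

The object of study is the parametric nonlinear program (NLP)

$$
\begin{aligned}
\min_{x\in D_x}\quad & f(p,x),\\
\text{s.t.}\quad & g_i(p,x)\le 0,\quad i\in\mathcal G:=\{1,\dots,n_g\},\\
& h_i(p,x)=0,\quad i\in\mathcal H:=\{1,\dots,n_h\},
\end{aligned}\tag{1}
$$

whose data are $C^2$ on an open set $D_p\times D_x\subset\mathbb R^{n_p}\times\mathbb R^{n_x}$. Write $y=(x,\mu,\lambda)$ for the primal and dual variables and $L=f+\mu^{\mathrm T}g+\lambda^{\mathrm T}h$ for the Lagrangian. Fix a KKT point $y^0=(x^0,\mu^0,\lambda^0)$ at a parameter value $p^0$. It divides $\mathcal G$ into weakly active, strongly active and inactive indices:

$$
\begin{aligned}
\mathcal A^0&:=\{i: g_i(p^0,x^0)=0=\mu_i^0\},\\
\mathcal A^+&:=\{i: g_i(p^0,x^0)=0<\mu_i^0\},\\
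\mathcal A^-&:=\{i: g_i(p^0,x^0)<0=\mu_i^0\}.
\end{aligned}\tag{2}
$$

Put $Q:=\nabla^2_{xx}L(p^0,y^0)$ and $R:=\nabla^2_{xp}L(p^0,y^0)$. Partial Jacobians of $g$ and $h$ are always evaluated at $(p^0,x^0)$. Two regularity conditions are used.

- The *linear independence constraint qualification* (LICQ): the rows $J_xg_i$, $i\in\mathcal A^0\cup\mathcal A^+$, together with the rows of $J_xh$, are linearly independent.
- The *strong second-order sufficient condition* (SSOSC): $v^{\mathrm T}Qv>0$ whenever $v\ne0$, $J_xh\,v=0$ and $J_xg_i\,v=0$ for all $i\in\mathcal A^+$.

Under these conditions, Robinson [1] proved that the KKT point depends on $p$ in a Lipschitz manner, and Jittorntrum [2] found its directional derivatives. Ralph and Dempe [3] later treated the primal solution when multipliers are not unique. The first-order theory is summarized by the following theorem of Scholtes [4], in the form given in [5, Theorem 1.1]. It describes the setting and is not used in any proof below.

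**Theorem 1.1.** Under LICQ and SSOSC, there is a piecewise differentiable ($PC^1$) mapping $\tilde y=(\tilde x,\tilde\mu,\tilde\lambda)$ near $p^0$, with $\tilde y(p^0)=y^0$, such that $\tilde y(p)$ is an isolated KKT point of (1) and $\tilde x(p)$ is an isolated strict local minimizer. For each $d$, the directional derivative $\tilde y'(p^0;d)$ is given by the unique primal and dual solutions of the quadratic program $QP_{(1)}(d)$ in (3) below.

Stechlinski, Jäschke and Barton [5, Theorem 3.1] proved that the lexicographic directional (LD-)derivatives of any such $\tilde y$ can be read off a sequence of quadratic programs. Their proof applies Theorem 1.1 to each program in turn. At every stage it establishes piecewise differentiability, verifies LICQ and SSOSC for the new program, and identifies the auxiliary program of that program.

A second route is indicated in [5, Remark 3.4]. It starts from the sensitivity system of Stechlinski, Khan and Barton [6], which rests on a nonsmooth implicit function theorem, a verification of coherent orientation and the calculus of LD-derivatives. Both results are surveyed in [7].

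The proof in this article replaces these tools by an expansion of the quadratic objective and the Bolzano–Weierstrass theorem. About $\tilde y$, it uses only that it is a Lipschitz mapping of KKT points through $y^0$, which is part of the hypothesis in [5]. The derivative formula of Theorem 1.1 comes out as the first step of the induction. For completeness, Proposition 3.5 also constructs the Lipschitz mapping directly.

The ingredients have well-known precedents. Proving differentiability from bounded difference quotients and uniqueness for a linearized problem is a classical device; see King and Rockafellar [8] and, for an elementary treatment, Christof and Wachsmuth [9, Theorem 2.13]. Inclusion (10) below is a simple case of the reduction lemma for polyhedral normal cones [10, Section 2E]. The nesting of the index sets is already exploited in [5]. The contribution here is to arrange these ideas into one step that treats the NLP and all the quadratic programs alike.

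## 2. Background: Generalized Derivatives

Only definitions are needed. Let $\phi$ be Lipschitz near $p^0\in\mathbb R^{n_p}$, and write

$$\phi'(p;d):=\lim_{t\downarrow0}\frac{\phi(p+td)-\phi(p)}{t}.$$

For a matrix $P=[p_{(1)}\ \cdots\ p_{(k)}]\in\mathbb R^{n_p\times k}$, set

$$\phi^{(0)}_{p^0,P}:=\phi'(p^0;\cdot),\qquad \phi^{(j)}_{p^0,P}:=\big[\phi^{(j-1)}_{p^0,P}\big]'(p_{(j)};\cdot),\quad j=1,\dots,k.$$

Following Nesterov [11], $\phi$ is *lexicographically (L-)smooth* at $p^0$ if these mappings exist for all $k$ and $P$. The *LD-derivative* of Khan and Barton [12] is then

$$\phi'(p^0;P):=\Big[\phi^{(0)}_{p^0,P}(p_{(1)})\quad\cdots\quad\phi^{(k-1)}_{p^0,P}(p_{(k)})\Big].$$

Its practical interest is that $\phi'(p^0;P)P^{-1}$ belongs to the B-subdifferential when $\phi$ is $PC^1$ and $P$ is square and nonsingular [12]. No assumption on the size or rank of $P$ is made below.

## 3. Main Results

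Fix $P=[p_{(1)}\ \cdots\ p_{(k)}]$ and abbreviate $r(d,z):=J_xg\,z+J_pg\,d$. The quadratic programs and a sequence of partitions of $\mathcal G$ are defined together, starting from $(\mathcal A^0_{(0)},\mathcal A^+_{(0)},\mathcal A^-_{(0)}):=(\mathcal A^0,\mathcal A^+,\mathcal A^-)$. For $j\ge1$ and $d\in\mathbb R^{n_p}$,

$$
\begin{aligned}
QP_{(j)}(d):\quad\min_{z\in\mathbb R^{n_x}}\quad&\tfrac12z^{\mathrm T}Qz+z^{\mathrm T}Rd,\\
\text{s.t.}\quad&r_i(d,z)\le0,\quad i\in\mathcal A^0_{(j-1)},&&\leftarrow\text{multipliers }\eta\\
&r_i(d,z)=0,\quad i\in\mathcal A^+_{(j-1)},&&\leftarrow\text{multipliers }\gamma\\
&J_xh\,z+J_ph\,d=0.&&\leftarrow\text{multipliers }\rho
\end{aligned}\tag{3}
$$

Collect $\eta$ and $\gamma$ into one vector $u\in\mathbb R^{n_g}$, with $u_i:=0$ on $\mathcal A^-_{(j-1)}$, and write KKT points of (3) as $w=(z,u,\rho)$. Given a KKT point of $QP_{(j)}(p_{(j)})$, with $r=r(p_{(j)},z)$, the next partition is

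$$
\begin{aligned}
\mathcal A^0_{(j)}&:=\{i\in\mathcal A^0_{(j-1)}:r_i=0=u_i\},\\
\mathcal A^+_{(j)}&:=\mathcal A^+_{(j-1)}\cup\{i\in\mathcal A^0_{(j-1)}:r_i=0<u_i\},\\
\mathcal A^-_{(j)}&:=\mathcal A^-_{(j-1)}\cup\{i\in\mathcal A^0_{(j-1)}:r_i<0=u_i\}.
\end{aligned}\tag{4}
$$

That this recursion is well defined is part of the theorem.

**Theorem 3.1.** Suppose that LICQ and SSOSC hold at the KKT point $y^0$. Let $\tilde y=(\tilde x,\tilde\mu,\tilde\lambda)$ be a Lipschitz mapping on a neighborhood of $p^0$ such that $\tilde y(p^0)=y^0$ and each $\tilde y(p)$ is a KKT point of (1). Then $\tilde y$ is L-smooth at $p^0$. For all $k\in\mathbb N$, $P\in\mathbb R^{n_p\times k}$, $j\in\{1,\dots,k\}$ and $d\in\mathbb R^{n_p}$, the program $QP_{(j)}(d)$ has a unique global minimizer $z_{(j)}(d)$ with unique multipliers $(\eta_{(j)}(d),\gamma_{(j)}(d),\rho_{(j)}(d))$, and

$$\tilde y^{(j-1)}_{p^0,P}(d)=\big(z_{(j)}(d),u_{(j)}(d),\rho_{(j)}(d)\big).\tag{5}$$

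In particular, the LD-derivatives $X,U,W$ of $\tilde x,\tilde\mu,\tilde\lambda$ at $p^0$ in the directions $P$ satisfy

$$X=\big[z_{(1)}(p_{(1)})\ \cdots\ z_{(k)}(p_{(k)})\big],\qquad W=\big[\rho_{(1)}(p_{(1)})\ \cdots\ \rho_{(k)}(p_{(k)})\big],$$

and the $j$th column of $U$ has the blocks

$$U_{\mathcal A^0_{(j-1)},j}=\eta_{(j)}(p_{(j)}),\qquad U_{\mathcal A^+_{(j-1)},j}=\gamma_{(j)}(p_{(j)}),\qquad U_{\mathcal A^-_{(j-1)},j}=0.\tag{6}$$

Since $PC^1$ mappings are locally Lipschitz [4, Chapter 4], this contains [5, Theorem 3.1]. The subscripts in (6) are discussed in Remark 3.3.

*Proof.* First write all the KKT systems in one form. Let

$$F_{(0)}(p,y):=\big(\nabla_xL(p,y),\ h(p,x),\ g(p,x),\ \mu\big).$$

Its derivative at $(p^0,y^0)$ is the linear mapping

$$\Lambda(d,w)=\big(Qz+Rd+(J_xg)^{\mathrm T}u+(J_xh)^{\mathrm T}\rho,\ \ J_xh\,z+J_ph\,d,\ \ r(d,z),\ \ u\big).$$

Put $F_{(j)}:=\Lambda$ for $j\ge1$. Put also $(\mathcal A^0_{(-1)},\mathcal A^+_{(-1)},\mathcal A^-_{(-1)}):=(\mathcal G,\emptyset,\emptyset)$, so that (2) is the case $j=0$ of (4), with $(r,u)=(g(p^0,x^0),\mu^0)$. For $j\ge0$, let $K_{(j)}$ be the closed cone of vectors $(0,0,r,u)$ satisfying

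$$
\begin{cases}
r_i\le0\le u_i,\ \ r_iu_i=0,& i\in\mathcal A^0_{(j-1)},\\
r_i=0,& i\in\mathcal A^+_{(j-1)},\\
u_i=0,& i\in\mathcal A^-_{(j-1)}.
\end{cases}\tag{7}
$$

Then $F_{(0)}(p,y)\in K_{(0)}$ is the KKT system of (1), and for $j\ge1$, $F_{(j)}(d,w)\in K_{(j)}$ is the KKT system of $QP_{(j)}(d)$.

*Step 1: if $QP_{(j)}(d)$ has a KKT point $(z,u,\rho)$, then it has no other, and $z$ is its unique global minimizer.*

Let $z+v$ be feasible, with $v\neq0$. Then $J_xh\,v=0$, and $J_xg_i\,v=0$ for $i\in\mathcal A^+_{(j-1)}\supset\mathcal A^+$. Hence $v^{\mathrm T}Qv>0$ by SSOSC.

Moreover, $u_i\,J_xg_i\,v\le0$ for every $i$. Indeed, this product vanishes unless $i\in\mathcal A^0_{(j-1)}$ and $u_i>0$. In that case $r_i(d,z)=0$, so $J_xg_i\,v=r_i(d,z+v)\le0$. By stationarity, moving from $z$ to $z+v$ therefore changes the objective by

$$\tfrac12v^{\mathrm T}Qv+v^{\mathrm T}(Qz+Rd)=\tfrac12v^{\mathrm T}Qv-u^{\mathrm T}J_xg\,v>0.\tag{8}$$

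Thus $z$ is the unique global minimizer, and all KKT points share it. Since $u$ vanishes on $\mathcal A^-_{(j-1)}\supset\mathcal A^-$, stationarity and LICQ determine $(u,\rho)$ from $z$.

*Step 2: differentiating a solution of one system gives the solution of the next.*

Set $p_{(0)}:=p^0$, $y_{(0)}:=\tilde y$ and $y_{(j+1)}:=y_{(j)}'(p_{(j)};\cdot)$. We show by induction on $j=0,\dots,k$ that $K_{(j)}$ and $y_{(j)}$ are well defined, that $y_{(j)}$ is Lipschitz, and that

$$F_{(j)}\big(p,y_{(j)}(p)\big)\in K_{(j)}\quad\text{for all }p\text{ (near }p^0\text{ if }j=0).\tag{9}$$

For $j=0$ this is the hypothesis. Assume it for some $j<k$. Fix $d$, and for small $t\ge0$ write

$$a(t):=F_{(j)}\big(p_{(j)}+td,\ y_{(j)}(p_{(j)}+td)\big)=(0,0,r^t,u^t)\in K_{(j)}.$$

The pair $(r^0,u^0)$ is the one that enters (4); for $j\geq1$, Step 1 leaves no other choice. So the $j$th partition and the cone $K_{(j+1)}$ are well defined. We claim that

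$$a(t)-a(0)\in K_{(j+1)}\quad\text{for all small }t\ge0.\tag{10}$$

This is checked one index at a time, using the continuity of $a$.

- If $i\in\mathcal A^0_{(j)}$, then $r_i^0=u_i^0=0$. The increment is $(r_i^t,u_i^t)$ itself, which satisfies the first line of (7).
- If $i\in\mathcal A^+_{(j)}$, then either $i\in\mathcal A^+_{(j-1)}$, or $u_i^t>0$ for small $t\geq0$. In both cases (7) gives $r_i^t=0$ for small $t\geq0$.
- If $i\in\mathcal A^-_{(j)}$, then either $i\in\mathcal A^-_{(j-1)}$, or $r_i^t<0$ for small $t\geq0$. In both cases (7) gives $u_i^t=0$ for small $t\geq0$.

The quotients $w(t):=\big(y_{(j)}(p_{(j)}+td)-y_{(j)}(p_{(j)})\big)/t$ are bounded as $t\downarrow0$, because $y_{(j)}$ is Lipschitz. The derivative of $F_{(j)}$ at $(p_{(j)},y_{(j)}(p_{(j)}))$ is $\Lambda$, whether $j=0$ or $j\ge1$. Hence, by (10),

$$\Lambda(d,w(t))+o(1)=\frac{a(t)-a(0)}t\in K_{(j+1)}.$$

As $K_{(j+1)}$ is closed, every cluster point of $w(t)$ as $t\downarrow0$ is a KKT point of $QP_{(j+1)}(d)$. By Step 1 there is at most one such point, so the bounded family $w(t)$ converges. Thus $y_{(j+1)}(d)$ exists and (9) holds for $j+1$.

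If $\ell$ is a Lipschitz constant of $y_{(j)}$, the quotients for two directions $d,d'$ differ by at most $\ell\|d-d'\|$. So $y_{(j+1)}$ is Lipschitz, and the induction is complete.

By definition, $y_{(j)}=\tilde y^{(j-1)}_{p^0,P}$ for $j\ge1$. Since $k$ and $P$ are arbitrary, $\tilde y$ is L-smooth at $p^0$. Finally, (9) and Step 1 give the unique solvability of $QP_{(j)}(d)$ and formula (5). Taking $d=p_{(j)}$ gives $X$, $U$ and $W$. $\square$

**Example 3.2.** Minimize $\tfrac12x^2-p_1x$ subject to $x-p_2\le0$, with $p^0=(0,0)$. Here $\tilde x(p)=\min(p_1,p_2)$, $\tilde\mu(p)=\max(p_1-p_2,0)$ and $\mathcal A^0=\{1\}$. In the $(r,u)$-plane, $K_{(1)}$ is the corner formed by the half-axes $\{r\le0,\ u=0\}$ and $\{r=0,\ u\ge0\}$.

For $P=I$, the first program gives $z=0$ and $(r,u)=(0,1)$. Near this point the corner coincides with the line $r=0$, which is $K_{(2)}$. The constraint becomes an equality, and the second program gives $z=1$ and $u=-1$. Hence $X=[0\ \ 1]$ and $U=[1\ \ {-1}]$.

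If the columns of $P$ are exchanged, the first program gives $z=0$ and $(r,u)=(-1,0)$. Now $K_{(2)}$ is the line $u=0$ and the constraint is dropped. This yields $X=[0\ \ 1]$ and $U=[0\ \ 0]$. The two values of $XP^{-1}$ are $[0\ \ 1]$ and $[1\ \ 0]$, the two limiting gradients of $\min(p_1,p_2)$.

**Remark 3.3.** Equation (12) of [5] labels the blocks in (6) by the $j$th partition, although $\eta_{(j)}$ and $\gamma_{(j)}$ are indexed by the $(j-1)$st. The sizes can differ: in Example 3.2, $\eta_{(1)}$ has one component while $\mathcal A^0_{(1)}$ is empty. Formula (6) is the dimensionally consistent version.

The reading in terms of the $j$th partition also follows, because (5) identifies the whole column. For $i\in\mathcal A^0_{(j)}\cup\mathcal A^+_{(j)}$, the entry $U_{ij}$ is the multiplier of constraint $i$ in $QP_{(j)}(p_{(j)})$. For $i\in\mathcal A^-_{(j)}$, it is zero by (4).

**Remark 3.4.** The argument in [5] obtains solvability and differentiability at each level from Theorem 1.1, and so must re-establish the hypotheses of that theorem at each level. Above, the solution of each program is produced by the difference quotients of the preceding solution mapping, so only uniqueness has to be checked. LICQ and SSOSC are each invoked once, in Step 1, in their original form for (1).

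The mapping $\tilde y$ is given by hypothesis, both in Theorem 3.1 and in [5]. The following classical fact [1] shows that Theorem 1.1 is not needed to supply it either. The proof combines the reduction to weakly active constraints from [1] with a standard projection and contraction argument, as in [13].

**Proposition 3.5.** Under LICQ and SSOSC, there is a neighborhood of $y^0$ in which (1) has exactly one KKT point for each $p$ near $p^0$, and this point is a Lipschitz function of $p$. Consequently, Theorem 3.1 applies to every mapping of KKT points through $y^0$ that is defined near $p^0$ and continuous at $p^0$.

*Proof.* Near $(p^0,y^0)$ we have $\mu_i>0$ on $\mathcal A^+$ and $g_i<0$ on $\mathcal A^-$. There, for any $\alpha>0$, the KKT system is equivalent to

$$E(p,y):=(\nabla_xL,\ h,\ g_{\mathcal A^+},\ \mu_{\mathcal A^-})=0,\qquad \mu_{\mathcal A^0}=\max(0,\ \mu_{\mathcal A^0}+\alpha g_{\mathcal A^0}),$$

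with the maximum taken componentwise.

Let $(z,u,\rho)\neq0$ lie in the kernel of $J_yE(p^0,y^0)$. Then $z\ne0$ by LICQ. Multiplying the first block of equations by $z^{\mathrm T}$ and using SSOSC gives

$$u_{\mathcal A^0}^{\mathrm T}\,J_xg_{\mathcal A^0}\,z=-z^{\mathrm T}Qz<0.\tag{11}$$

In particular $u_{\mathcal A^0}\neq0$, so the square Jacobian of $y\mapsto(E(p^0,y),\mu_{\mathcal A^0})$ is nonsingular at $y^0$. By the classical implicit function theorem, the solutions of $E=0$ near $(p^0,y^0)$ are $y=\psi(p,s)$, where $s=\mu_{\mathcal A^0}$ and $\psi$ is $C^1$. If $\mathcal A^0=\emptyset$, this finishes the proof.

Otherwise, let $\varphi(p,s)$ be the value of $g_{\mathcal A^0}$ along $\psi$, and let $N:=J_s\varphi(p^0,0)$. Applying (11) to the kernel vector $J_s\psi(p^0,0)s$ gives $s^{\mathrm T}Ns<0$ for $s\ne0$. Hence $\|I+\alpha N\|_2<1$ for a sufficiently small $\alpha>0$. Since $\max(0,\cdot)$ is nonexpansive,

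$$T(p,s):=\max\big(0,\ s+\alpha\varphi(p,s)\big)$$

is Lipschitz in $s$ with a constant $\kappa<1$, and in $p$ with a constant $c$, for $s$ in a small closed ball $B$ about $0$ and $p$ near $p^0$.

As $T(p^0,0)=0$, the mapping $T(p,\cdot)$ sends $B$ into itself when $p$ is close enough to $p^0$. It then has a unique fixed point $s(p)\in B$, and

$$\|s(p)-s(p')\|\le\frac{c}{1-\kappa}\|p-p'\|.$$

The required KKT point is $\psi(p,s(p))$. $\square$

## 4. Conclusions

For $C^2$ programs satisfying LICQ and SSOSC, the quadratic programming formula for LD-derivatives follows from two elementary facts. Inequality (8), together with LICQ, gives each program at most one KKT point. Inclusion (10) shows that differentiation carries each KKT system into the next. It also explains the update (4): the complementarity corner looks like a corner at its vertex and like a line at every other point.

LICQ is used to make the multipliers unique, so the argument does not address the extension to nonunique multipliers raised in [5].
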